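# Margin Certificates for Voting Classifiers under Committee Independence

Claude

*Autonomous unpublished manuscript*

## Abstract

On a dependent stream, a fixed vote can be certified through the dependence of a single statistic, while certificates for learned votes pay for the dependence of the whole stream. We determine how far this second requirement can be relaxed when dependence is measured on small sets of base classifiers. Call a stationary stream *$k$-committee independent* if the signed outputs of any $k$ base classifiers form an exactly i.i.d. sequence. For $N$ base classifiers, margin $\theta$, sample size $n$ and $\Lambda=\log(n/\log N)$, we prove that the optimal uniform margin gap is
$$\exp\!\big(-\Theta(\min\{k\theta,\ \theta\sqrt{k\Lambda},\ \Lambda\})\big)$$
whenever $\Lambda\gtrsim\log(1/\theta)$ and $\log N\gtrsim k+\log(1/\theta)$. The usual square-root certificate therefore holds exactly when $k\gtrsim\Lambda/\theta^2$. Committees of size $O(1/\theta)$ let a constant number of observations certify any fixed vote, yet uniform certification can then require $e^{\Omega(1/\theta)}\log N$ observations. We also find the optimal risk of votes with no margin errors, where the exponent of the sample size is $(k\theta^2)^{-1/3}$. The hard streams are finite-state Markov chains, and the separation cannot occur for reversible ones.

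## 1 Introduction

The classical explanation of why voting classifiers generalize is an argument about committees. Schapire et al. (1998) replace a vote by a random committee of about $\theta^{-2}\log n$ base classifiers, and then apply a concentration inequality to each possible committee. Their proof only needs the sample to look independent to each committee.

Habib and Shihab (2026) study margin certificates on dependent streams. For learned votes, their Theorem 1 gives a gap of order $\sqrt{\log N/(\theta^2\mu)}$, where the block count $\mu$ is set by the $\beta$-mixing coefficients of the full stream. For a fixed vote, their Proposition 5 shows that the asymptotic effective sample size depends only on the monitored statistic, and their experiments show that the saving can be large. This raises a question. Can the learned-vote certificate also be made statistic-specific, by measuring dependence only on the base classifiers or on small committees of them?

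We answer it in the most favorable case, where committees of size $k$ see no dependence at all. We prove a certificate for every $k$ and a lower bound that matches it up to constants in the exponent. Two thresholds appear. Fixed votes need $k$ of order $1/\theta$. Learned votes need $k$ of order $1/\theta^2$, and between the thresholds their sample complexity is exponential in $1/(k\theta^2)$.

The main step is an exact completion lemma. It hides a long run of misleading observations in a stream without changing the law seen by any committee. Such a run must be rare for each fixed vote, but a learner can find the vote for which it occurs.

## 2 Setting and Related Work

Let $Z_t=(X_t,Y_t)\in\mathcal X\times\{-1,+1\}$ be stationary with marginal $P$, and let $\widehat P$ be the empirical law of $Z_1,\dots,Z_n$. The base class $\mathcal H\subseteq[-1,1]^{\mathcal X}$ has at most $N$ rules, where $N\ge3$. Its convex hull $\mathcal V(\mathcal H)$ is the class of votes. For a vote $F$, write
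$$M_F(x,y)=yF(x),\qquad L(F)=P(M_F\le0),\qquad \widehat T(F,\theta)=\widehat P(M_F\le\theta),$$
where $0<\theta\le1$. Put $\Lambda=\log(n/\log N)$. The letters $c,C$ denote positive universal constants.

**Definition 1 (Committee independence).** A *$k$-committee* is a set $K\subseteq\mathcal H$ with $|K|\le k$. A *$k$-committee statistic* is a measurable function of $(yh(x))_{h\in K}$ for one such $K$. The stream is *$k$-committee independent* if, for every such $K$, the vectors $(Y_th(X_t))_{h\in K}$ are i.i.d. over $t$.

**Definition 2 (Optimal gaps).** Let $\Gamma=\Gamma(n,N,k,\theta)$ be the infimum of all $\varepsilon$ with the following property. For every base class and every stationary $k$-committee independent stream, with probability at least $1/2$,
$$L(F)\le\widehat T(F,\theta)+\varepsilon\qquad\text{for all }F\in\mathcal V(\mathcal H).$$
Define $\Gamma_0$ in the same way, using only the votes with $\widehat T(F,\theta)=0$.

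For i.i.d. data, the rate $\sqrt{\log N/(\theta^2n)}$ is due to Koltchinskii and Panchenko (2002), and Larsen and Schalburg (2025) give the tight finite-class refinement. The dependent-data bounds of Mohri and Rostamizadeh (2009) and Habib and Shihab (2026), like the minimax results of Shihab, Akter and Sharma (2026), treat learned predictors through the mixing of the full process.

The closest techniques come from two other areas. The first is the estimation of a population of coin biases from $k$ tosses of each of $n$ coins. There the optimal resolution is $1/k$ for small $k$ and $1/\sqrt{k\log n}$ for larger $k$ (Tian, Kong and Valiant 2017; Vinayak et al. 2019). The same two scales appear here, and we borrow the idea of matching moments on a short interval.

The second is bounded indistinguishability (Bogdanov et al. 2016). Symmetric laws with matching low-order marginals are statistically close on much larger sets of coordinates (Bogdanov et al. 2019; Williamson 2021). Dually, the degree of an approximating polynomial can be traded against its coefficients (Servedio, Tan and Thaler 2012). Our certificate uses a trade of this kind.

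These methods give exact indistinguishability with a constant gap only for $k\lesssim1/\theta$. For larger $k$ they give approximate indistinguishability, and the difference matters. Switching slowly between two nearly indistinguishable laws defeats even a fixed vote, which Proposition 6 shows is impossible under Definition 1. To our knowledge, the exact completion and the resulting separation between fixed and learned votes are new.

## 3 Uniform Margin Certificates under Committee Independence

The upper bounds need less than independence. Assume that every $k$-committee statistic $g$ with values in $[-1,1]$ satisfies
$$\Pr(|\widehat Pg-Pg|>u)\le2e^{-nu^2/(4\tau)}\qquad(u>0).\tag{1}$$
Committee independence gives (1) with $\tau=1$. By León and Perron (2004), it also holds if each committee's outputs are a function of a stationary finite reversible chain with relaxation time at most $\tau$, for $\tau\ge1$. That chain may depend on the committee.

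**Theorem 1 (Committee certificate).** Assume (1). Fix $0<\delta<1$ and an integer $1\le D\le k$, and put
$$s_D=\tfrac15\min\{1,\theta\sqrt{k/D}\},\qquad \varepsilon_D=4\cdot60^D\sqrt{\frac{\tau\,(k\log(2N)+\log(2/\delta))}{n}}.$$
With probability at least $1-\delta$, every vote satisfies
$$L(F)\le\widehat T(F,\theta)+e^{-cDs_D}+\varepsilon_D,$$
and every vote with $\widehat T(F,\theta)=0$ satisfies $L(F)\le(1+\varepsilon_D)\operatorname{sech}^2(D\sqrt{s_D})$.

The proof splits a committee into $D$ subcommittees. A majority within each one amplifies the margin, and a polynomial of degree $D$ then detects its sign. For large committees, a telescoping argument recovers the full i.i.d. rate.

**Proposition 2 (Large committees).** Assume (1) and $k\ge\theta^{-2}$. With probability at least $1-\delta$, every vote satisfies
$$L(F)\le\widehat T(F,\theta)+C\sqrt{\frac{\tau\,(\theta^{-2}\log N+\log(2/\delta))}{n}}+2e^{-k\theta^2/36}.$$

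Both proofs are in Appendix S3.

## 4 Learned Votes: A Matching Lower Bound

**Theorem 3 (Optimal gaps).** There are universal $c,C>0$ such that the following holds. Let $k\ge1$ and $0<\theta\le1/8$, and suppose
$$\Lambda\ge C\log(1/\theta),\qquad \log N\ge C\big(\min\{k,\Lambda/\theta^2\}+\log(1/\theta)\big).$$
Put $J=\min\{k,\Lambda\}$ and $\gamma=\min\{1,\theta\sqrt{k/J}\}$. Then
$$e^{-CJ\gamma}\le\Gamma\le e^{-cJ\gamma},\qquad \operatorname{sech}(CJ\sqrt\gamma)\le\Gamma_0\le\operatorname{sech}(cJ\sqrt\gamma).$$
Each lower bound is realized with probability at least $0.9$ by binary rules on a stationary, irreducible, aperiodic finite-state Markov chain. The upper bounds do not need the condition on $\log N$.

Written out, the two exponents are
$$J\gamma=\min\{k\theta,\ \theta\sqrt{k\Lambda},\ \Lambda\},\qquad J\sqrt\gamma=\min\{k\sqrt\theta,\ (k\theta^2\Lambda^3)^{1/4},\ \Lambda\}.$$

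The lower bound starts from two laws $P_0,P_1$ for the outputs of a group of rules. The group's vote is worse under $P_0$ than under $P_1$, and committees can barely tell the laws apart. We insert a rare, long $P_1$-run into a $P_0$-stream. An inclusion–exclusion correction then cancels its effect on every committee exactly. Among many independent groups, one is likely to be in such a run throughout the sample. Appendix S4 gives the proof.

Substituting into Theorem 3 and Proposition 2 gives the following thresholds.

**Corollary 4 (Committee size and sample size).** Under the hypotheses of Theorem 3, for universal $c',C'>0$:

1. If $k\ge18\Lambda/\theta^2$, then $\Gamma\le C'\sqrt{\log N/(\theta^2n)}$. Conversely, if $\Gamma\le(\log N/n)^a$ for some $a>0$, then $k\ge c'a^2\Lambda/\theta^2$.
2. If $\Lambda\le c'/(k\theta^2)$, then $\Gamma\ge0.99$. If $k\ge C'/\theta$ and $\Lambda\ge C'(1+1/(k\theta^2))$, then $\Gamma\le0.01$.
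3. If $\Lambda\le c'(k\theta^2)^{-1/3}$, then $\Gamma_0\ge0.99$. If $k\ge C'/\sqrt\theta$ and $\Lambda\ge C'(1+(k\theta^2)^{-1/3})$, then $\Gamma_0\le0.01$.

Part 1 limits how far the learned-vote theorem of Habib and Shihab can be improved. Its mixing coefficient cannot be replaced by the largest mixing coefficient of a $k$-committee when $k\ll\Lambda/\theta^2$, since all of those coefficients vanish in our examples.

### 4.1 A base class of polynomial size

Theorem 3 uses a number of rules exponential in $k$. Polynomially many already rule out every polynomial rate in a smaller range of $k$.

**Theorem 5 (Small base class).** Suppose $n\ge C$ and $C\log n\le k\le c/(\theta^2\log n)$. There is a stationary finite-state $k$-committee independent Markov chain with at most $Ck^9$ binary rules on which, with probability at least $0.9$, some vote has
$$L(F)\ge\widehat T(F,\theta)+\frac1{20\sqrt{\log n}}.$$

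Here the misleading votes share their rules, and the completion comes from linear-programming duality (Appendix S5).

## 5 Fixed Votes and Reversible Chains

The exponential cost requires both selection and irreversibility.

**Proposition 6 (Fixed votes).** On a $k$-committee independent stream with $k\ge2$, a vote fixed in advance satisfies, with probability at least $1-\delta$,
$$L(F)\le\widehat T(F,\theta)+e^{-ck\theta}+(n\delta)^{-1/2}.$$

**Proposition 7 (Reversible chains).** Suppose that a $k$-committee independent stream is a function of a stationary reversible Markov chain, and let $n\ge2$. With probability at least $1-\delta$, every vote satisfies
$$L(F)\le\widehat T(F,\theta)+e^{-ck\theta}+C\sqrt{\frac{\theta^{-2}\log n\log N+\log(2/\delta)}n}.$$

Neither bound involves the mixing time of the full stream. The proofs are in Appendix S6.

For example, take $\theta$ small and $k\asymp\log N\asymp\theta^{-3/2}$. A constant number of observations certifies a fixed vote to accuracy $0.01$. On a reversible chain, $\operatorname{poly}(1/\theta)$ observations certify all votes. On a general chain, some vote can still have gap $0.99$ at $n=\exp(c\theta^{-1/2})$. At $n=\exp(c\theta^{-1/6})$, some vote can have risk $0.99$ and no margin errors at all.

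## 6 Discussion and Conclusion

**Limitations and scope.** The bounds match up to constants in the exponent, and we have not optimized those constants. The hard streams depend on $n$, as is usual in minimax arguments. For base classes of size polynomial in $k$, Theorem 5 gives a separation but does not determine the optimal gap. Our results do not contradict Habib and Shihab, who make statistic-specific claims only for fixed votes.

**Summary.** The dependence information needed for a margin certificate changes when the vote is selected from the data. Independence on committees of size about $1/\theta$ protects a fixed vote. The usual uniform rate needs committees of size about $\theta^{-2}\log(n/\log N)$, which is essentially the size in the original proof of the margin bound.

---

# Supplementary Material

## S1 Positioning against prior work

| Result | Assumption | Conclusion |
|---|---|---|
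| Habib–Shihab, Theorem 1 | the full stream is $\beta$-mixing | uniform certificate |
| Habib–Shihab, Proposition 5 | summable correlations of one statistic | variance for a fixed vote |
| Argument of Schapire et al. | $k\gtrsim\theta^{-2}\log n$ | uniform certificate with an extra $\sqrt{\log n}$ |
| Exact moment matching | $k\lesssim1/\theta$ | failure for a fixed vote |
| Theorem 3 here | any $k$, with $N$ and $n$ as stated | matching exponents for $\Gamma$ and $\Gamma_0$ |

## S2 Polynomial tools

Let $\mathsf T_D$ be the Chebyshev polynomial, and let $\|p\|=\max_{[-1,1]}|p|$. We use four classical inequalities for real polynomials of degree at most $D$ (see Rivlin 1990), rescaled to other intervals when needed.

- **Markov:** $\|p'\|\le D^2\|p\|$.
- **Bernstein:** $|p'(x)|\le D\|p\|/\sqrt{1-x^2}$ for $|x|<1$.
- **Chebyshev:** $|p(x)|\le\|p\|\mathsf T_D(|x|)$ and $|p'(x)|\le\|p\|\mathsf T_D'(|x|)$ for real $|x|\ge1$.
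- **Growth:** $|p(\zeta)|\le e^{D|\zeta|}\|p\|$ for complex $\zeta$, by Bernstein's ellipse lemma.

The identity $\mathsf T_D(\frac{1+s}{1-s})=\cosh(2D\operatorname{artanh}\sqrt s)$ gives
$$\cosh(2D\sqrt s)\le\mathsf T_D\Big(\frac{1+s}{1-s}\Big)\le\cosh(3D\sqrt s)\qquad(0<s\le\tfrac14).\tag{S1}$$

The next two lemmas are versions of known bounds for approximating a step function (compare Eremenko and Yuditskii 2007). We prove them because we need them for small $Ds$, and the second with a weight.

**Lemma S1.** For $D\ge1$ and $0<s\le1$, some polynomial $p$ of degree at most $D$ satisfies
$$\mathbf 1\{x\le0\}\le p(x)\le\mathbf 1\{x<s\}+e^{-cDs}\qquad(-1\le x\le1).$$

*Proof.* For odd $r$ and $j\ge1$ with $2j(r-1)\le D-1$, let $\psi(y)=(\mathsf T_r(y)/(ry))^{2j}$. Since $|\mathsf T_r(y)|=|\sin(r\arcsin y)|$, this even polynomial satisfies $\psi\le\min\{1,|ry|^{-2j}\}$ on $[-1,1]$, and $\psi\ge4^{-j}$ for $|y|\le1/r$.

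Let $\varepsilon$ be the fraction of $\int_{-1}^1\psi$ coming from $|y|>s/4$. Then
$$p(x)=\int_{(x-s/2)/2}^1\psi\ \Big/\int_{-s/4}^1\psi$$
satisfies the required inequalities with $\varepsilon$ in place of $e^{-cDs}$.

If $Ds\le144$, take $j=1$ and the largest admissible $r$, so $r\ge D/4$. Since $\int\psi\le4/r$, we get $1-\varepsilon\ge\frac18\min\{Ds/16,1\}$. If $Ds>144$, take the least odd $r\ge16/s$ and $j=\lfloor D/(2r)\rfloor\ge\lfloor Ds/36\rfloor$. Then $\varepsilon\le4^{1-j}$. In both cases $\varepsilon\le e^{-cDs}$. ∎

**Lemma S2.** Let $D\ge1$, let $1/s\ge4$ be an integer, and let $\mathcal G$ be the set of multiples of $s/(8D^2)$ in $[-1,1]$. Put
$$E_\pm=\mathcal G\setminus(0,s),\qquad E_+=\{0\}\cup(\mathcal G\cap[s,1]).$$
Let $v:[-1,1]\to[0,1]$ satisfy $v(0)=1$. On each of these two sets there are probability measures $\nu_0,\nu_1$, with equal moments through degree $D$, for which
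$$G:=\sum_{x\le0}v(x)\,(\nu_0(x)-\nu_1(x))\ \ge\ \begin{cases}e^{-C_0Ds}&\text{on }E_\pm,\\ \operatorname{sech}(C_0D\sqrt s)&\text{on }E_+.\end{cases}$$
Here $C_0$ is universal. On $E_+$ we also have $\nu_1(0)=0$.

*Proof.* Let $p$ be a best uniform approximation of degree at most $D$ to $v\mathbf 1\{x\le0\}$ on the chosen set, and let $d\le1/2$ be its error. The bounds below show that $d>0$. By linear-programming duality, some signed measure $\sigma$ of total variation norm one annihilates these polynomials and integrates the target to $d$. Take $\nu_0=2\sigma^+$ and $\nu_1=2\sigma^-$. Then $G=2d$, and on $E_+$ mutual singularity gives $\nu_1(0)=0$. It remains to bound $G=2d$ from below.

By Markov's inequality, the maximum of $|p|$ on $[s,1]$, or on $[-1,0]$, is at most twice its maximum over the grid points in that interval. Hence
$$|p|\le G\ \text{ on }[s,1],\qquad p(0)-p(s)\ge1-G,\qquad p(0)\ge\tfrac12.$$

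On $E_+$, integrate Chebyshev's derivative bound over $[0,s]$. By (S1), this gives $1-G\le G(\cosh(3D\sqrt s)-1)$, as required.

On $E_\pm$, we also have $|p|\le3$ on $[-1,0]$. Put $y=x-s/2$. The squares of the even and odd parts of $p$ in $y$ are polynomials of degree at most $D$ in $y^2$. They are bounded by $9$ for $y^2\in[s^2/4,1/4]$. Chebyshev's inequality and (S1), applied with $s^2$, give $\|p\|\le6e^{2Ds}$. Bernstein's inequality then gives
$$1-G\le7Ds\,e^{2Ds},$$
which settles the case $Ds\le1/20$.

Otherwise, let $p_j$ be the Taylor polynomial of $p$ of degree $j$ at zero. The growth bound gives $|p|\le6e^{26Ds}$ on the circle $|\zeta|=24s$. By Cauchy's estimates, $|p-p_j|\le12^{-j}e^{26Ds}$ on $[s,2s]$. Extrapolating from $[s,2s]$ to $0$ costs a factor $\mathsf T_j(3)\le6^j$, so
$$\tfrac12\le p(0)=p_j(0)\le6^jG+2^{-j}e^{26Ds}.$$
Taking $j=\lceil38Ds\rceil+2$ gives $G\ge6^{-j}/4\ge e^{-C_0Ds}$. ∎

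## S3 Proofs of the upper bounds

### Proof of Theorem 1

Let $b$ be the largest odd integer at most $k/D$, so $b\ge k/(3D)$. Let $\operatorname{Maj}:[-1,1]^b\to[-1,1]$ be the multilinear extension of majority, and put $a(x)=\operatorname{Maj}(x,\dots,x)$. This function is odd, and
$$a'(x)=b\binom{b-1}{(b-1)/2}2^{-(b-1)}(1-x^2)^{(b-1)/2}.$$
Thus $a$ is increasing on $[-1,1]$, and $a'\ge\sqrt{b/8}$ on $[0,1/\sqrt b]$. Hence $a(\theta)\ge s_D$.

For $1\le j\le D$, consider products of $j$ factors of the form $\operatorname{Maj}(yh_1(x),\dots,yh_b(x))$. Each product is a $k$-committee statistic bounded by one, and there are at most $(2N)^k$ of them. By (1), with probability at least $1-\delta$ all their deviations are at most
$$u=2\sqrt{\tau\,(k\log(2N)+\log(2/\delta))/n}.$$
Now sample the $jb$ rules independently from the weights of $F$. By multilinearity, the expected product is $a(M_F)^j$. So $|(P-\widehat P)a(M_F)^j|\le u$ for all $F$ and all $j\le D$.

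Let $p$ have degree at most $D$ and $\|p\|\le8^D$. The growth bound on $|\zeta|=2$ shows that its coefficients have absolute sum at most $2\cdot60^D$. Therefore
$$|(P-\widehat P)\,p(a(M_F))|\le\varepsilon_D\qquad\text{for all }F.$$
The first claim follows from Lemma S1 with $s=s_D$.

For the second claim, take
$$p(x)=\tfrac12+\tfrac12\,\mathsf T_D\Big(\frac{1+s_D-2x}{1-s_D}\Big).$$
Since $s_D\le1/5$, we have $0\le p\le8^D$ on $[-1,1]$. Also $p\le1$ on $[s_D,1]$, and (S1) gives $p\ge\cosh^2(D\sqrt{s_D})$ on $[-1,0]$. If $\widehat T(F,\theta)=0$, it follows that $\cosh^2(D\sqrt{s_D})L(F)\le1+\varepsilon_D$. ∎

### Proof of Proposition 2

Choose a smooth $\phi:\mathbb R\to[0,1]$ that equals one below $\theta/3$, vanishes above $2\theta/3$, and satisfies $|\phi''|\le C/\theta^2$. For a tuple $I$ of rules, let $M_I$ be the mean of their signed outputs. Put $\Phi_r=\mathbb E_I\phi(M_I)$, where $I$ consists of $r$ independent draws from the weights of $F$. Hoeffding's inequality gives
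$$\mathbf 1\{M_F\le0\}-e^{-r\theta^2/18}\le\Phi_r\le\mathbf 1\{M_F\le\theta\}+e^{-r\theta^2/18}.\tag{S2}$$

For a tuple $I$ of length $2r$, let $g_I=\phi(M_I)-\mathbb E_{I'}\phi(M_{I'})$, where $I'$ is a uniformly random half of $I$. Then $\Phi_{2r}-\Phi_r=\mathbb E_Ig_I$. The variable $M_{I'}$ has mean $M_I$ and variance at most $1/r$. Taylor's theorem therefore gives $|g_I|\le C/(r\theta^2)$.

Use the sizes $r_j=2^j\lceil\theta^{-2}\rceil\le k$. Level $0$ consists of the statistics $\phi(M_I)$ with $|I|=r_0$, and level $j\ge1$ consists of the $g_I$ with $|I|=r_j$. Level $j$ has at most $N^{r_j}$ members, each bounded by $C2^{-j}$. Apply (1) with failure budget $2^{-j-1}\delta$ at level $j$. Telescoping up to the largest size $r>k/2$ gives, for all $F$,
$$|(P-\widehat P)\Phi_r|\le C\sum_{j\ge0}2^{-j}\sqrt{\frac{\tau\,(2^j\theta^{-2}\log N+j+\log(4/\delta))}n}.$$
Summing the series and using (S2) proves the claim. ∎

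### The upper bounds in Theorem 3

Replacing $k$ by $\min\{k,\lceil\Lambda/\theta^2\rceil\}$ changes neither $J$ nor $\gamma$. We may therefore assume $k\le2\Lambda/\theta^2\le e^{\Lambda/2}$.

Apply Theorem 1 with $D=\lceil J/40\rceil$, $\tau=1$ and $\delta=0.1$. Then $s_D\ge\gamma/5$. If the constant in the hypothesis on $\Lambda$ is large enough,
$$\varepsilon_D\le C\,60^{\Lambda/40}e^{-\Lambda/4}\le e^{-\Lambda/8}.$$
So $\Gamma\le e^{-c_1J\gamma}+e^{-\Lambda/8}$ for a universal $c_1$. Put $c=\min\{c_1/2,1/16\}$. Since $\theta\le J\gamma\le\Lambda$,
$$e^{-cJ\gamma}-e^{-c_1J\gamma}\ge e^{-\Lambda/16}(1-e^{-c_1\theta/2})\ge e^{-\Lambda/8}.$$
This proves the bound on $\Gamma$. Similarly, $1+\varepsilon_D\le1+\theta/10\le\cosh(D\sqrt{s_D})$, which proves the bound on $\Gamma_0$. ∎

## S4 Proof of the lower bounds in Theorem 3

For a measure $\mu$ on $\Omega^m$, write $\mu_A$ for its marginal on the coordinates in $A$. Write $\bar z$ for the mean of the coordinates of $z$. We view a point of $(\Omega^m)^\ell$ as a matrix with $m$ rows and $\ell$ columns, where columns are times.

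### S4.1 Exact completion

Alon, Goldreich and Mansour (2003) convert almost $k$-wise independence into exact $k$-wise independence when the errors are small compared with the number of constraints. Our errors are much larger than that, and each symbol is an entire trajectory. We keep only a small multiple of the planted law and control the correction pointwise.

**Lemma S3.** Let $\Omega$ be finite and $0<\kappa\le1/2$. Let $P_0,P_1,U$ be probability measures on $\Omega^m$, with $U$ a product measure. Suppose that, as measures,
$$|(P_1-P_0)_A\otimes U_{A^c}|\le2\kappa P_0\qquad\text{whenever }|A|\le k.\tag{S3}$$
For $\ell\ge1$, put $\alpha=\kappa3^{-m}(1+2\kappa)^{-\ell}$. Then there is a probability measure $Q$ on $(\Omega^m)^\ell$ such that
$$Q\ge(1-\kappa)P_0^{\otimes\ell}+\alpha P_1^{\otimes\ell},\quad\text{and any $k$ rows have the same law under $Q$ as under }P_0^{\otimes\ell}.\tag{S4}$$

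*Proof.* For $|A|\le k$, define
$$P^A=P_0+(P_1-P_0)_A\otimes U_{A^c}.$$
By (S3), this is a probability measure bounded by $(1+2\kappa)P_0$. Its marginal on a set $K$ is
$$(P_0)_K+(P_1-P_0)_{A\cap K}\otimes U_{K\setminus A}.$$
This depends on $A$ only through $A\cap K$, and it equals $(P_1)_K$ when $A=K$. Set
$$W=\sum_{|A'|\le k}\ \sum_{A\subseteq A'}(-1)^{|A'\setminus A|}(P^A)^{\otimes\ell}.$$

Take the marginal of $W$ on a set $K$ of at most $k$ rows. The inner sum vanishes unless $A'\subseteq K$, because toggling an element of $A'\setminus K$ pairs off its terms. By Möbius inversion, the remaining terms sum to $(P_1)_K^{\otimes\ell}$. So $P_1^{\otimes\ell}-W$ has zero marginal on every such $K$, and in particular has total mass zero.

There are at most $3^m$ pairs $(A,A')$, so $\alpha|W|\le\kappa P_0^{\otimes\ell}$. Hence
$$Q=P_0^{\otimes\ell}+\alpha\,(P_1^{\otimes\ell}-W)$$
satisfies (S4). ∎

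### S4.2 From a block to a stationary stream

**Lemma S4.** Let $\Omega=\{-1,-1+2/B,\dots,1\}$ and $\ell=40n$, and suppose (S4) holds for some $\alpha>0$ and $0<\kappa\le1/2$. Put $p_0=P_0(\bar z\le0)$ and $p_1=P_1(\bar z\le\theta)$. Choose one of two targets:

- (a) $\widehat T(F,\theta)\le p_1+\kappa$, with $\pi=\kappa/2$;
- (b) $\widehat T(F,\theta)=0$, with $\pi=(1-p_1)^n>0$.

There is a stationary, irreducible, aperiodic finite-state chain that is $k$-committee independent for a class of at most $mB\lceil3/(\alpha\pi)\rceil$ binary rules. On it, with probability at least $0.9$, some vote meets the target and has $L(F)\ge p_0-\kappa$.

*Proof.* A block consists of $\lceil3/(\alpha\pi)\rceil$ independent matrices of law $Q$, stacked vertically. We call these matrices groups. Concatenate independent blocks in time, deleting the last column of each independently with probability $1/2$.

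Let $X_t$ record the current block and the position within it, and let $Y_t=+1$. This is an irreducible finite chain. It is aperiodic because $\ell-1$ and $\ell$ are coprime. Start it in stationarity.

Represent each row by $B$ binary rules. When the current entry is $-1+2j/B$, the first $j$ rules output $+1$ and the others output $-1$. A $k$-committee reads at most $k$ rows. Given the block boundaries, (S4) shows that its outputs are i.i.d., with a law that does not depend on the boundaries. So the stream is $k$-committee independent.

The uniform vote over one group has margin $\bar z$. Every column of $Q$ has law at least $(1-\kappa)P_0$, so this vote has risk at least $p_0-\kappa$.

With probability at least $39/40$, the times $1,\dots,n$ lie in one block. Condition on such boundaries. Under $P_1^{\otimes\ell}$, the target has probability at least $\pi$. In case (a) this is Markov's inequality for the nonnegative variable $\widehat T$, whose mean is $p_1$. Thus the groups meet the target independently, each with probability at least $\alpha\pi$. Overall, some group succeeds with probability at least $\frac{39}{40}(1-e^{-3})>0.9$. ∎

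### S4.3 A pair of laws satisfying the pointwise condition

**Lemma S5.** Let $1\le D\le k$, $m=4k$, $\kappa=e^{-D}$ and $B=\lceil3/\theta\rceil$. Let $1/s\ge4$ be an integer with $s\ge1600\,\theta\sqrt{k/D}$. For either set in Lemma S2, there are $P_0,P_1,U$ on $\{-1,-1+2/B,\dots,1\}^m$ that satisfy (S3) and
$$p_0-p_1\ge G-3\kappa,$$
where $G$ obeys the bound in that lemma. For $E_+$, also $p_1\le2\kappa$.

*Proof.* We first work on $[-1,1]^m$, with $U$ uniform. Let $u_j$ be the density of a sum of $j$ independent uniform variables on $[-1,1]$. It is even and unimodal. Central hyperplane sections of the unit cube have volume between $1$ and $\sqrt2$ (Hensley 1979; Ball 1986), so
$$\frac1{2\sqrt j}\le u_j(0)\le\frac1{\sqrt{2j}}.$$

*Step 1: smoothness.* Let $b=\lceil k/D\rceil$ and $j\ge3k$. Write $u_j=u_b^{*D}*u_{j-Db}$, where $j-Db\ge k$. The distributional derivative of $u_b$ has total variation $2u_b(0)\le\sqrt{2/b}$. Placing one derivative on each factor $u_b$ gives
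$$\sup|u_j^{(D)}|\le(2/b)^{D/2}(2k)^{-1/2}\le3(2/b)^{D/2}u_m(0).$$
Put $R=\sqrt{kD}/200$. By Taylor's theorem, for every real $y$ the function $x\mapsto u_j(Rx-y)/u_m(0)$ differs on $[-1,1]$ from a polynomial of degree less than $D$ by at most
$$\frac{3(2/b)^{D/2}R^D}{D!}\le3\Big(\frac{\sqrt2\,e}{200}\Big)^D\le\frac{\kappa^2}2.\tag{S5}$$

*Step 2: lifting the moment-matched measures.* Apply Lemma S2 with $v(x)=u_m(Rx)/u_m(0)$. Let $\Pi_x$ be $U$ conditioned on $\sum_iz_i=Rx$, and set
$$\Delta=\sum_x(\nu_1(x)-\nu_0(x))\,v(x)\,\Pi_x.$$
The weight $v$ cancels the normalizing constant of $\Pi_x$. For $|A|\le k$, we obtain
$$\frac{d\Delta_A}{dU_A}(z_A)=\sum_x(\nu_1(x)-\nu_0(x))\,\frac{u_{m-|A|}(Rx-\sum_{i\in A}z_i)}{u_m(0)}.$$
Moment matching and (S5) give $|\Delta_A|\le\kappa^2U_A$. Taking $A=\emptyset$ shows that the total mass $d$ of $\Delta$ satisfies $|d|\le\kappa^2$.

*Step 3: normalization.* Let $\delta_{\mathbf 1}$ be the point mass at the all-ones vector, and define
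$$P_0=(1-\kappa)\sum_x\nu_0(x)\big[v(x)\Pi_x+(1-v(x))\delta_{\mathbf 1}\big]+\kappa U,$$
$$P_1=P_0+(1-\kappa)(\Delta-d\,U).$$
In $P_1$, the coefficient of $\Pi_x$ is $(1-\kappa)\nu_1(x)v(x)$, and the coefficient of $U$ lies in $[0,2\kappa]$. So both are probability measures. For $|A|\le k$,
$$|(P_1-P_0)_A\otimes U_{A^c}|\le2\kappa^2U\le2\kappa P_0.$$

*Step 4: rounding.* Round every coordinate down to the stated alphabet. This preserves (S3) and the product form of $U$, and it lowers $\bar z$ by less than $\theta$.

Before rounding, $\bar z=Rx/m$ under $\Pi_x$. This is nonpositive for $x\le0$ and at least $2\theta$ for $x\ge s$. After rounding, therefore,
$$p_0\ge(1-\kappa)\sum_{x\le0}\nu_0(x)v(x),\qquad p_1\le(1-\kappa)\sum_{x\le0}\nu_1(x)v(x)+2\kappa.$$
Both conclusions follow. ∎

### S4.4 Choice of parameters

For $\Gamma$ we use $E_\pm$ and target (a). For $\Gamma_0$ we use $E_+$ and target (b). In the first two cases below, Lemma S4 gives a gap of at least $G-5\kappa$, and we arrange that
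$$Ds=O(J\gamma),\qquad D\sqrt s=O(J\sqrt\gamma),\qquad\kappa\le\theta G/10.\tag{S6}$$
These conditions suffice. They give $G-5\kappa\ge(1-\theta/2)G$. The extra factor is absorbed because $\theta\le J\gamma$, $\sqrt\theta\le J\sqrt\gamma$, and
$$1-\theta/2\ge e^{-\theta},\qquad(1-\theta/2)\operatorname{sech}y\ge\operatorname{sech}(y+2\sqrt\theta)\quad(y\ge0).$$

**Case 1: $k\le3\Lambda$.** Take $D=k$, $v\equiv1$ and $s=1/\lceil1/(2\theta)\rceil\in(\theta,2\theta]$. Put $m=16k^2/s$. For $x\in\mathcal G$, let $\Pi_x$ be uniform on the vectors in $\{-1,1\}^m$ with mean $x$, and set $P_i=\sum_x\nu_i(x)\Pi_x$.

Under $\Pi_x$, the probability of a pattern on $k$ coordinates is a polynomial in $x$ of degree at most $k$. So $P_0$ and $P_1$ have identical $k$-marginals. Also $p_0-p_1=G$, and $p_1=0$ for $E_+$.

With $\alpha=\kappa=\theta G/10$, the mixture $Q=(1-\kappa)P_0^{\otimes\ell}+\kappa P_1^{\otimes\ell}$ satisfies (S4). Since $J\ge k/3$ and $\gamma\ge\theta$, condition (S6) holds. Since $G\ge e^{-C_0k}$, Lemma S4 with $B=1$ uses $\exp(O(k+\log(1/\theta)))\le N$ rules.

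**Case 2: $3\Lambda<k\le c_2\Lambda/\theta^2$,** where $c_2$ is a small universal constant. Here $J=\Lambda$ and $\gamma=\theta\sqrt{k/\Lambda}\le\sqrt{c_2}$.

Take $D=\lceil2\Lambda\rceil\le k$. Choose $s$, the reciprocal of an integer, between $1600\theta\sqrt{k/D}$ and twice that value. For small enough $c_2$, we have $s\le1/4$ and $C_0\sqrt s\le1/2$.

Apply Lemmas S5, S3 and S4 in that order. Then $G\ge e^{-D/2}$, so $\kappa=e^{-D}\le Ge^{-\Lambda}\le\theta G/10$. Thus (S6) holds.

It remains to count the rules. For either target, $\pi\ge(\kappa/2)e^{-4\kappa n}$. Also $\kappa n\le e^{-\Lambda}\log N$. Hence
$$\log|\mathcal H|\le O(k+\log(1/\theta))+2\kappa\ell+4\kappa n\le O(k+\log(1/\theta))+84e^{-\Lambda}\log N.$$
By the hypotheses, this is at most $\log N$.

**Case 3: $k>\max\{3\Lambda,c_2\Lambda/\theta^2\}$.** Here $J=\Lambda$ and $\gamma\ge\sqrt{c_2}$, and i.i.d. data suffice. Let $N$ binary rules err independently with probability $e^{-\Lambda}/4=(\log N)/(4n)$. Each makes no sample error with probability at least $N^{-1/2}$. With probability at least $1-e^{-\sqrt N}\ge0.9$, some rule therefore has no margin errors and risk $e^{-\Lambda}/4$. This gives both lower bounds. ∎

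## S5 Proof of Theorem 5

Conditioning a Hamming weight on a congruence is a familiar device in pseudorandomness (see Derksen et al. 2024). Selecting one row from each bin is borrowed from pattern matrices (Sherstov 2011). Step 2 uses an $L^1$ estimate in the spirit of Bourgain (1980).

*Step 1: the planted law.* Put $m=2k$, $\ell=40n$ and $q=\lfloor\sqrt{k/\log n}\rfloor$. Let $P_1$ be the uniform law on $\{-1,1\}^m$, conditioned on the number of positive entries being congruent to $k$ modulo $q$.

For at least $k$ fair bits, Fourier inversion shows that each residue has probability between $(1-\eta)/q$ and $(1+\eta)/q$, where
$$\eta=\sum_{j=1}^{q-1}|\cos(\pi j/q)|^k\le2\sum_{j\ge1}e^{-k\pi^2j^2/(2q^2)}\le3n^{-4}.$$
So any $k$ rows of $P_1^{\otimes\ell}$ have density at most $(\frac{1+\eta}{1-\eta})^\ell\le2$ with respect to the uniform law.

The central binomial probability is at least $1/(2\sqrt k)$, so $P_1(\bar z=0)\ge1/(5\sqrt{\log n})$. By symmetry,
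$$P_1(\bar z<0)\le\frac12-\frac1{10\sqrt{\log n}}.\tag{S7}$$

Take $m$ bins, each containing $B$ rows of length $\ell$. Define a law $\mu$ as follows. Choose one row uniformly from each bin, give the chosen rows the law $P_1^{\otimes\ell}$, and make all other rows independent and uniform.

*Step 2: completion.* We claim that for $B=\lceil Ck^8\rceil$ there is a probability law $Q\ge(1-1/k)\mu$ under which any $k$ rows are independent and uniform. By Farkas' lemma, it suffices to prove
$$\mathbb E_\mu f\le(1+1/k)\,\mathbb Ef\tag{S8}$$
for every nonnegative $f$ that is a sum of functions of at most $k$ rows. Unmarked expectations and norms refer to the uniform law.

Let $g$ be any sum of functions of at most $k$ rows, and fix a bin. For a row $i$ in the bin, define
$$D_ig=\mathbb E[g\mid\text{row }i,\text{ other bins}]-\mathbb E[g\mid\text{other bins}].$$
Let $g_t$ be the average of $g$ when each row of the bin is independently kept with probability $t$ and otherwise resampled. Then $g_t$ is a polynomial in $t$ of degree at most $k$, and $\|g_t\|_1\le\|g\|_1$ on $[0,1]$. Its derivative at zero is $\sum_iD_ig$. Pairing with the sign of this derivative and applying Markov's polynomial inequality gives
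$$\Big\|\sum_iD_ig\Big\|_1\le2k^2\|g\|_1.$$

Given the other bins, the variables $D_ig$ are independent and centered. For independent centered variables, the Marcinkiewicz–Zygmund inequality states that $\mathbb E(\sum\xi_i^2)^{1/2}\le C\,\mathbb E|\sum\xi_i|$. Together with Cauchy–Schwarz, it gives
$$\sum_i\|D_ig\|_1\le C_1k^2\sqrt B\,\|g\|_1.\tag{S9}$$

Now write $f=\sum_{|A|\le k}f_A$ for the Hoeffding decomposition over rows. Each $D_ig$ is again a sum of functions of at most $k$ rows, so we may iterate (S9) over any $j$ bins and then average out the others. The sets $A$ consisting of one row from each of those bins satisfy
$$\sum_A\|f_A\|_1\le(C_1k^2\sqrt B)^j\|f\|_1.$$

Under $\mu$, a term $f_A$ has conditional mean zero unless all rows of $A$ are chosen. It therefore contributes nothing if $A$ meets a bin twice. Otherwise, Step 1 gives $|\mathbb E_\mu f_A|\le2B^{-|A|}\|f_A\|_1$. Summing,
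$$|\mathbb E_\mu f-\mathbb Ef|\le2\big[(1+C_1k^2/\sqrt B)^m-1\big]\|f\|_1.$$
For $f\ge0$ and the stated $B$, this is at most $\mathbb Ef/k$, which proves (S8).

*Step 3: the stream and the vote.* Concatenate blocks of law $Q$ as in Lemma S4. Use one binary rule for each row, and add one rule that is always correct. The stream is $k$-committee independent and has at most $mB+1=O(k^9)$ rules.

For a choice $S$ of one row per bin, let $F_S$ be the vote with margin $(1-2\theta)\bar z_S+2\theta$. The hypotheses force $\theta\le1/4$. So $F_S$ errs when $\bar z_S\le-4\theta$, and its margin exceeds $\theta$ when $\bar z_S\ge0$.

Under $\mu$, the chosen rows avoid a given $S$ with probability at least $1-m/B$. On that event $z_S$ is uniform, and each atom of $\bar z_S$ has mass at most $1/\sqrt k$. Hence, for every $S$,
$$L(F_S)\ge\Big(1-\frac1k\Big)\Big(1-\frac mB\Big)\Big(\frac12-\frac{4\theta k+1}{\sqrt k}\Big)\ge\frac12-4\theta\sqrt k-\frac3{\sqrt k}.$$

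With probability at least $1-1/40-1/k$, the sample lies in one block drawn from the component $\mu$ of $Q$. Let $S$ be the set of rows chosen in that block. By (S7) and the variance bound $1/(4n)$, except with further probability at most $1/36$,
$$\widehat T(F_S,\theta)\le\frac12-\frac1{10\sqrt{\log n}}+\frac3{\sqrt n}.$$
Under the hypotheses, $4\theta\sqrt k+3/\sqrt k+3/\sqrt n\le1/(20\sqrt{\log n})$, and the total failure probability is below $0.1$. ∎

## S6 Proofs of Propositions 6 and 7

*Proof of Proposition 6.* Take $p$ from Lemma S1 with $D=\lfloor k/2\rfloor$ and $s=\theta$. Then $p(M_F)$ is a linear combination of products of at most $k/2$ signed outputs. Any two such products are functions of one $k$-committee, so they are independent at distinct times.

The variables $p(M_F(Z_t))$ are therefore uncorrelated. They lie in $[0,2]$, so their average has variance at most $1/n$. With probability at least $1-\delta$, it is within $(n\delta)^{-1/2}$ of its mean. The two inequalities in Lemma S1 finish the proof. ∎

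*Proof of Proposition 7.* Let $\mathsf K$ be the transition operator of the underlying chain, and let $g$ be a bounded, centered $k$-committee statistic. Independence at lag two and reversibility give
$$0=\langle g,\mathsf K^2g\rangle=\|\mathsf Kg\|_2^2.$$
By linearity, $q(M_{F'}(Z_t))-Pq(M_{F'})$ is then a martingale difference sequence, for every vote $F'$ and every polynomial $q$ of degree at most $k$.

Take $q(x)=p((x-\theta/3)/2)$, with $p$ from Lemma S1 for $D=k$ and $s=\theta/6$. On $[-1,1]$,
$$\mathbf 1\{x\le\theta/3\}\le q(x)\le\mathbf 1\{x<2\theta/3\}+e^{-ck\theta}.$$
Put $r=\lceil18\theta^{-2}\log n\rceil$. There are at most $N^r$ uniform votes $F'$ on $r$ rules. By Azuma's inequality, with probability at least $1-\delta$ all of them satisfy
$$|(P-\widehat P)q(M_{F'})|\le C\sqrt{(r\log N+\log(2/\delta))/n}.$$

Given any vote $F$, draw the $r$ rules independently from its weights. Hoeffding's inequality gives
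$$\mathbf 1\{M_F\le0\}-\frac1n\le\mathbb E_{F'}\,q(M_{F'})\le\mathbf 1\{M_F\le\theta\}+e^{-ck\theta}+\frac1n.$$
Averaging the deviation bound over $F'$ proves the claim. ∎
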